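\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{property}[theorem]{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Proj}{Proj}

\title{Learning Deep Non-overlapping Convolutional Neural Networks\\ with Multiple Kernels and Average Pooling}
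\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study parameter recovery for deep ReLU convolutional neural networks (CNNs) with non-overlapping patches, multiple kernels in every layer, average pooling and one scalar output. The inputs are Gaussian, and the activations are centered as in batch normalization. We show that for any fixed depth, filter length and bound on the condition numbers, the weights of \emph{all} layers can be recovered to any precision in polynomial time. The weights need not be random or generic. The number of labeled images is a fixed polynomial in the patch size, does not depend on the image size, and is polylogarithmic in the precision when the labels are noiseless. The local pooling windows only have to exceed a constant that is \emph{independent of the number of kernels}. The last, global, window has to be polynomially large. In this regime the hidden feature vectors can be far from Gaussian. Our main tool is that the Hermite expansion of a whole layer nevertheless survives pooling, in spectral norm and with an error that does not depend on the width.
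\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) repeat three operations: convolution with several kernels, a nonlinearity, and pooling \cite{LBBH98}. Much of their practical success comes from stacking these operations. It is therefore a basic question whether the weights of such a stack can be recovered efficiently from labeled random images.

Zhong, Song and Dhillon \cite{ZSD17} studied one layer of the stack, with non-overlapping patches, multiple kernels and Gaussian inputs. Their algorithm is a tensor method followed by a locally convergent iteration. Like most recovery guarantees, theirs relies on exact Gaussian identities. These stop at the first layer, because the input of the second layer is not Gaussian. The difficulty is more than technical: under standard assumptions, general ReLU networks with two hidden layers are hard to learn from Gaussian inputs \cite{CGKM22,DSV23}. The guarantee of \cite{OS18} for deep CNNs is approximate and allows one kernel per layer.

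In this paper, we stack the layer of \cite{ZSD17} to any fixed depth and recover every kernel. Pooling, which only worsens the bounds in \cite{ZSD17}, is what makes this possible, since it replaces the input of each layer by a sum of independent vectors. The central limit theorem would make this sum Gaussian if the window were much larger than the number of kernels. In a CNN the opposite is true, and we allow arbitrarily many kernels with local windows of constant size.

Section~\ref{sec:pair} shows that certain second moments of the label reveal the span of the features in every hidden layer. Section~\ref{sec:local} gives an iteration that converges linearly from any point within a constant spectral distance of the ground truth. Section~\ref{sec:init} finds such a point by a tensor method, and Section~\ref{sec:global} states the main result, Theorem~\ref{thm:main}.

Our contributions are the following.
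\begin{enumerate}
\item We prove that a ReLU layer applied to pooled features has an approximate Hermite expansion. The spectral error is $O(r^{-1/16})$ for windows of size $r$, whatever the width.
\item We show that the squared loss of the deep network grows quadratically, modulo rescaling, in a neighborhood of the ground truth. Neither the radius nor the growth rate depends on the width.
\item We give a polynomial time algorithm that recovers all layers to precision $\epsilon$. We know of no earlier such guarantee, from random examples and scalar labels, for ReLU networks of arbitrary fixed depth and unbounded width with worst-case well-conditioned weights.
\end{enumerate}

\section{Related Work}

For one hidden layer, recovery by tensor methods goes back to \cite{JSA15,ZSJBD17}. A single convolutional kernel is treated in \cite{BG17,GKM18}, and multiple kernels in \cite{ZSD17}. Positive sums of ReLUs have recently been learned in polynomial time without conditioning assumptions \cite{Zhe26,DDWZ26}. Yang et al.\ \cite{YSCF26} use Stein's identity to estimate the span of the kernels that act on the input.

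For deeper networks, the closest recovery result is that of Oymak and Soltanolkotabi \cite{OS18}, mentioned above. The algorithm of \cite{CKM21} applies to any ReLU network, but its time is exponential in the network size. Fiedler et al.\ \cite{FFKR23} identify products of weight matrices by searching a span of Hessians for rank-one matrices. They query the network at chosen points. Deep networks have also been analyzed on hierarchical generative models \cite{RDKL26}. The hard instances of \cite{CGKM22,DSV23} have no pooling and lie outside our model.

We borrow several ideas. Approximate Gaussianity of hidden features is used in \cite{FWNL25,DPZK25} to learn hierarchical targets built from polynomial features. In particular, \cite{FWNL25} exposes the span of these features through the mean Hessian of the outer function, as we do in the last layer. In those works Gaussianity comes from a growing dimension. The convergence of $U$-statistics to Hermite polynomials is classical \cite{RV80,DM83}; what we add is a bound for a whole layer that is uniform in the width. Our decomposition step adapts the spectral constraint and the random contraction of \cite{MSS16,SS17}.

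\medskip\noindent{\bf Notations.}
We write $|a|$ for the Euclidean norm of a vector, $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $A^\dagger$ for the pseudoinverse, and $[a_j]_j$ for the matrix with columns $a_j$. Symmetric matrices of a given size form a Euclidean space $\bS$, and we often treat them as vectors. For a scalar random variable, $\|h\|_q$ is the $L^q$ norm. For centered random vectors $F,H$ we put
\[
\ip{F}{H}=\E[FH^\top],\qquad \|F\|=\|\ip FF\|^{1/2},\qquad \|F\|_F=(\E|F|^2)^{1/2}.
\]
Thus $\|\ip FH\|\le\|F\|\|H\|$ and $\|\ip FH\|_F\le\|F\|_F\|H\|$. An error term $O(\delta)$ is measured in spectral norm and $O_F(\delta)$ in Frobenius norm. Constants, including those hidden in $O,\Omega,\Theta$, depend only on the parameters $L,p,\kappa$ defined next.

\section{Problem Formulation}\label{sec:model}

Let $\phi(u)=\max\{u,0\}$ and $\phi'(u)=\mathbf 1_{u>0}$. The network has $L\ge2$ hidden layers with $t$ kernels each. The input patches have size $k\ge t$. Layer $\ell\ge2$ has a filter length $p_\ell\le p$ and is preceded by pooling windows of size $r_\ell$.

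We describe the network by its receptive fields. A \emph{level-$1$ field} is a patch $G\in\R^k$, and $x_1(G)=G$. A \emph{level-$\ell$ field} consists of disjoint level-$(\ell-1)$ fields $G_{s,i}$, where $1\le s\le p_\ell$ and $1\le i\le r_\ell$. On a level-$\ell$ field define
\begin{equation}\label{eq:net}
x_\ell=\Big(\frac1{\sqrt{r_\ell}}\sum_{i=1}^{r_\ell}\Phi_{\ell-1}(G_{s,i})\Big)_{s\le p_\ell}\quad(\ell\ge2),\qquad
z_\ell=W_\ell^\top x_\ell,\qquad \Phi_\ell=\phi(z_\ell)-\E\phi(z_\ell).
\end{equation}
Here $W_1\in\R^{k\times t}$ and $W_\ell\in\R^{p_\ell t\times t}$ have the kernels as columns, and the expectation is over a standard Gaussian field. An image $X\in\R^d$ is a level-$L$ field, so $d=k\prod_{\ell\ge2}p_\ell r_\ell$. With $\theta=(W_1,\dots,W_L)$, samples are drawn from
\begin{equation}\label{eq:model}
\mathcal D:\quad X\sim\mathcal N(0,I_d),\qquad y=f_{\theta^*}(X)+\text{noise},\qquad f_\theta(X)=\sum_{j=1}^t\phi(z_{L,j}).
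\end{equation}
The noise is independent of $X$, centered, and of variance at most $\tau^2$. When $p_L=1$, the network ends with global average pooling and a fully connected hidden layer.

The centering in \eqref{eq:net} is the mean subtraction of batch normalization \cite{IS15}, with no learned shift. It keeps every ReLU active about half of the time, so every layer remains nonlinear. A kernel below the last layer can be rescaled by a positive number if the next layer compensates. We therefore take $\theta^*$ to be \emph{normalized}, meaning that $W^*_1,\dots,W^*_{L-1}$ have unit columns. Let $W_\ell^{[s]}\in\R^{t\times t}$ be the rows of $W_\ell$ that read position $s$. We assume three properties.

\begin{property}\label{pro:cond}
The singular values of each $W_\ell$ lie in $[1/\kappa,\kappa]$.
\end{property}
\begin{property}\label{pro:read}
For $\ell\ge2$, we have $\sum_sW_\ell^{[s]}W_\ell^{[s]\top}\succeq\kappa^{-2}I_t$.
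\end{property}
\begin{property}\label{pro:window}
We have $r_\ell\ge r_0$ for $2\le\ell<L$ and $r_L\ge r_0t^{12}$, where $r_0=r_0(L,p,\kappa)$ is a sufficiently large constant.
\end{property}

Property~\ref{pro:read} says that a layer reads every combination of the channels below it. Some condition of this kind is needed, since an unread kernel cannot be identified. For $p_\ell=1$ it follows from Property~\ref{pro:cond}. If $k\ge2t$ and all $p_\ell\ge2$, large Gaussian matrices with normalized columns have both properties, with an absolute constant $\kappa$, with high probability.

We call $\theta$ \emph{regular} if it has the first two properties with $2\kappa$ in place of $\kappa$. Throughout, $\eta=r_0^{-1/16}$ is as small a constant as we need, and hidden constants do not depend on it. The learner knows the architecture, $\kappa$ and $\tau$. Running time counts real arithmetic operations.

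\section{Pair Moments of the Hidden Layers}\label{sec:pair}

In this section, we first expand one layer and then use the expansion to relate the label to every layer.

A level-$\ell$ field splits into $r=r_\ell$ independent \emph{blocks} $G_i=(G_{s,i})_s$. For a function $h$ of $q$ blocks, let
\[
U_q(h)=r^{-q/2}\sum_{i_1,\dots,i_q\text{ distinct}}h(G_{i_1},\dots,G_{i_q}).
\]
In a tensor product $h_1\otimes\dots\otimes h_q$ of block functions, each factor is evaluated on its own block. Put $\xi_\ell(G_i)=(\Phi_{\ell-1}(G_{s,i}))_s$ and $\zeta_\ell=W_\ell^\top\xi_\ell$. Then $x_\ell=U_1(\xi_\ell)$ and $z_\ell=U_1(\zeta_\ell)$. For the analysis only, we also write $x_1=U_1(\xi_1)$ as a normalized sum of $r_1\ge r_0$ standard Gaussian vectors.

Let $a_q=\E[\phi(g)\mathrm{He}_q(g)]$, where $g\sim\mathcal N(0,1)$ and $\mathrm{He}_q$ is the monic Hermite polynomial. Then $a_1=1/2$ and $a_2=1/\sqrt{2\pi}$. The coefficients of $\phi'$ are $a_{q+1}$, and $\phi(u)=u\phi'(u)$ gives $a_{q+2}=(1-q)a_q$.

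\begin{theorem}[Hermite expansion after pooling]\label{thm:hermite}
Let $\zeta$ be a centered $\Lambda$-Lipschitz function of a standard Gaussian block, with values in $\R^t$ and $\sigma_j=\|\zeta_j\|_2\ge1/\Lambda$. Let $r\ge6$ and $z=U_1(\zeta)$. Then
\[
\Big\|\phi(z)-\E\phi(z)-\Big(\sum_{q=1}^r\frac{a_q}{q!}\,\sigma_j^{1-q}\,U_q(\zeta_j^{\otimes q})\Big)_{j\le t}\Big\|\le\poly(\Lambda)\,r^{-1/16}.
\]
\end{theorem}

The bound does not involve $t$, although the pooled vector need not be close to a Gaussian vector. For example, if $W_1$ has orthonormal columns, each coordinate of $x_2$ independently equals its minimum with probability $2^{-r_2}$. For fixed $r_2$, the total variation distance from $x_2$ to any nondegenerate Gaussian then tends to $1$ as $t\to\infty$.

Next we carry a centered function $H$ of a level-$\ell$ field up to the last layer. Write $H^{[s]}(G_i)=H(G_{s,i})$. For a \emph{path} of positions $\pi=(s_{\ell+1},\dots,s_L)$, define
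\[
H^{(\ell)}=H,\qquad H^{(m)}=U_1\big((H^{(m-1)})^{[s_m]}\big)\quad(\ell<m<L),\qquad H^\pi=(H^{(L-1)})^{[s_L]}.
\]
For a function $F$ of the sample, the \emph{pair moment} of layer $\ell<L$ is the matrix
\[
K_\ell[F](H,H')=\sum_\pi\E\big[F\cdot U_2(H^\pi\otimes H'^\pi)\big].
\]
Estimating $K_\ell[y]$ requires no knowledge of the layers above $\ell$. Let $\sigma_{\ell,j}=\|z_{\ell,j}\|_2$ and
\[
D_\ell=\diag(a_2/\sigma_{\ell,j}),\qquad J_\pi=2^{-(L-\ell-1)}W_L^{[s_L]\top}\cdots W_{\ell+1}^{[s_{\ell+1}]\top},\qquad B_\ell=\sum_\pi J_\pi^\top D_LJ_\pi .
\]

\begin{theorem}[The label reveals every layer]\label{thm:pair}
Let $\theta$ be regular and $\ell<L$. The eigenvalues of $B_\ell$ are $\Theta(1)$. For all centered vector functions $H,H'$ of a level-$\ell$ field,
\[
K_\ell[f_\theta](H,H')=\ip H{\Phi_\ell}\,B_\ell\,\ip{\Phi_\ell}{H'}+O(\eta\|H\|\|H'\|).
\]
\end{theorem}

It is important to use pairs. The moments in \cite{ZSD17} correlate $y$ with a single patch, and in a deep network they can miss kernels. Take $L=2$, $p_2=1$ and an orthogonal $W_2$ with $W_2\mathbf 1=\sqrt t\,e_1$. The linear part of $f_\theta$ is $\frac12\sqrt t\,x_{2,1}$, so to leading order a single patch shows only the first kernel. In contrast, $B_\ell$ is a sum of positive semidefinite matrices, and nothing cancels.

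\section{Locally Linear Convergence of Moment Matching}\label{sec:local}

The error $\eta$ in Theorem~\ref{thm:pair} is fixed by the architecture, and more samples do not reduce it. We remove it by taking moments of the residual $y-f_\theta$.

Let $\wh\theta$ be a normalized initial estimate. A hat marks a quantity computed from $\wh\theta$. Put $\wh S_\ell=\ip{\wh x_\ell}{\wh x_\ell}$ and $\wh Q_\ell=\wh x_\ell\wh x_\ell^\top-\wh S_\ell\in\bS$. Let $\wh P_\ell$ be the orthogonal projector of $\bS$ onto the span of the $\wh v_j\wh v_j^\top$, where $[\wh v_j]_j=\wh S_\ell\wh W_\ell$. Define
\[
M_\ell[F]=K_\ell[F]\big((I-\wh P_\ell)\wh Q_\ell,\ \wh\Phi_\ell\big)\quad(\ell<L),\qquad M_L[F]=\E\big[F\cdot U_4(\wh\xi_L^{\otimes4})\big].
\]
For $\ell<L$, let $\cT_\ell$ be the space of matrices whose columns are orthogonal to the corresponding columns of $\wh W_\ell$. Let $\cT_L$ contain all matrices. Set
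\[
\cK_\ell=\{W\in\wh W_\ell+\cT_\ell:\|W-\wh W_\ell\|\le\gamma\},\qquad \cK=\cK_1\times\dots\times\cK_L.
\]
One iteration updates all layers by
\begin{equation}\label{eq:update}
W_\ell^+=\Proj_{\cK_\ell}\big(W_\ell+\cA_\ell^\dagger M_\ell[y-f_\theta]\big).
\end{equation}
The projection is in Frobenius norm. The linear maps $\cA_\ell$ on $\cT_\ell$ depend only on $\wh\theta$ and are given in \eqref{eq:Alow} and \eqref{eq:Atop}.

\begin{theorem}[Quadratic growth and linear convergence]\label{thm:local}
There are constants $\gamma,\lambda\in(0,1)$ with the following property. Suppose $\|\wh W_\ell-W_\ell^*\|\le\gamma^2$ for all $\ell$. Then $\cK$ contains a rescaling $\theta^\circ$ of $\theta^*$ with $f_{\theta^\circ}=f_{\theta^*}$. Put $\dist(\theta)=\sum_\ell\lambda^\ell\|W_\ell-W_\ell^\circ\|_F$. For every $\theta\in\cK$:
\begin{enumerate}
\item[(a)] $\E[(f_\theta-f_{\theta^*})^2]=\Omega(\dist(\theta)^2)$.
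\item[(b)] If the moments in \eqref{eq:update} are known up to Frobenius error $\nu$, then $\dist(\theta^+)\le\frac12\dist(\theta)+O(\nu)$.
\end{enumerate}
\end{theorem}

Part (a) plays the role of the positive definite Hessian in \cite{ZSD17}. The radius is a constant in \emph{spectral} norm, so the initial Frobenius error may be of order $\sqrt t$. The proof is in Appendix~\ref{app:local}.

\section{Initialization by Tensor Method}\label{sec:init}

We estimate the layers from the bottom up. Suppose the layers below $\ell$ have been estimated, so that $\wh x_\ell$ and $\wh Q_\ell$ can be computed. Let $[v_j]_j=\ip{\wh x_\ell}{z_\ell^*}$. By Theorem~\ref{thm:pair}, the top eigenspace of the fourth-order tensor $K_\ell[y](\wh Q_\ell,\wh Q_\ell)$, viewed as an operator on $\bS$, is close to the span of the $v_jv_j^\top$. We find the rank-one matrices in this span. The third-order tensor $K_\ell[y](\wh x_\ell,\wh Q_\ell)$ then turns them into correctly signed kernels. The last layer is obtained from its first and fourth moments. Appendix~\ref{app:init} gives the procedure, which we call \textsc{Initialize}.

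\begin{theorem}\label{thm:init}
There is an absolute constant $c$ such that \textsc{Initialize} uses $O(k^c(1+\tau^2)\log(2/\rho))$ samples and polynomial time. With probability at least $1-\rho$ it returns a normalized $\wh\theta$ such that, after relabeling the kernels of each layer,
\[
\|\wh W_\ell-W^*_\ell\|=O(\eta^{2^{-L}})\qquad\text{for all }\ell .
\]
\end{theorem}

For a large enough constant $r_0$, this meets the condition of Theorem~\ref{thm:local}.

\section{Global Convergence Guarantee}\label{sec:global}

Combining the two stages gives our main result.

\begin{algorithm}[h]
\caption{Recovery of a deep CNN}\label{alg}
\begin{algorithmic}[1]
\Procedure{LearningDeepCNN}{$S,T$}
\State Split the sample $S$ into equal parts $S_0,\dots,S_T$.
\State $\wh\theta\gets\textsc{Initialize}(S_0)$ and $\theta\gets\wh\theta$.
\For{$i=1,\dots,T$}
\State Estimate all $M_\ell[y-f_\theta]$ on $S_i$ and update $\theta$ by \eqref{eq:update}.
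\EndFor
\State \Return the normalized rescaling $\wt\theta$ of $\theta$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Recovery of all layers]\label{thm:main}
Fix $L\ge2$, $p$ and $\kappa$. Let the network in \eqref{eq:model} be normalized and satisfy Properties~\ref{pro:cond}--\ref{pro:window}. Let $\epsilon,\rho\in(0,1/2)$. There is an absolute constant $c$ such that Algorithm~\ref{alg}, with $T=O(\log(t/\epsilon))$ and
\[
|S|=O\Big(k^c\,\Big(1+\frac{\tau^2}{\epsilon^2}\Big)\log^2\frac1{\epsilon\rho}\Big),
\]
runs in time polynomial in $d$, $|S|$ and $1/\epsilon$. With probability at least $1-\rho$, after relabeling the kernels of each layer, its output satisfies
\[
\sum_{\ell=1}^L\|\wt W_\ell-W_\ell^*\|_F\le\epsilon .
\]
\end{theorem}

The required windows do not depend on $\epsilon$, so one fixed network is recovered to any precision. The degree of the polynomial in the running time depends on $L$, $p$ and $\kappa$. The proof is in Appendix~\ref{app:global}.

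\section{Conclusion}

We have shown that average pooling makes deep non-overlapping ReLU CNNs with well-conditioned weights recoverable in polynomial time, for any number of kernels up to the patch size. The result has clear limits. The window sizes in our proof are far above those used in practice, and the exponent $2^{-L}$ in Theorem~\ref{thm:init} makes $r_0$ grow very quickly with the depth. The algorithm matches moments, and we prove nothing about gradient descent from a random start. Overlapping patches, learned biases and a last window of constant size remain to be treated.

\section{Proof Sketch}

\subsection{Why the width does not matter}
For one neuron, replacing $\mathrm{He}_q(z_j)$ by $U_q(\zeta_j^{\otimes q})$ causes a small error. Adding these errors over $t$ neurons would lose a factor $\sqrt t$. Instead we apply the Gaussian Poincar\'e inequality to a linear combination of them. Since $\zeta$ is Lipschitz as a vector-valued map, the squared gradient is bounded by a weighted sum over single neurons, with no cross terms. Each term is the error of the same expansion for $\phi'$, which is a one-dimensional quantity.

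\subsection{Passing through the layers}
$U$-statistics of different orders are exactly orthogonal. A test function that is a sum over blocks therefore sees only the linear term $z_m/2$ of layer $m$. This accounts for the matrices $J_\pi$. A product of two such functions sees the quadratic term of the last layer, which accounts for $D_L$.

\subsection{Removing the bias}
The error of the Gaussian formulas is small, and it also has a small Lipschitz constant. In a moment of the residual it is thus a small multiple of the current parameter error. The projector $I-\wh P_\ell$ makes the moment of layer $\ell$ nearly blind to errors in higher layers. The linearized system is then triangular up to a small perturbation, and \eqref{eq:update} contracts a weighted norm.

\appendix
\section*{Appendix}

\section{Preliminaries}

This section collects the elementary facts used below.

\begin{fact}[Gaussian Poincar\'e inequalities, see \cite{Pis86}]\label{fac:poincare}
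Let $F$ be a locally Lipschitz function of a standard Gaussian vector. For $q\in\{2,4\}$, we have $\|F-\E F\|_q\le3\,\|\,|\nabla F|\,\|_q$.
\end{fact}

We call a centered random vector $H$ a \emph{test vector} if $\|b^\top H\|_4=O(|b|)$ for all $b$.

\begin{fact}\label{fac:test}
(i) A test vector satisfies $\|\,|AH|\,\|_4=O(\|A\|_F)$. (ii) The tensor product of two independent test vectors is a test vector. (iii) If $F$ is a centered $O(1)$-Lipschitz function of a standard Gaussian vector, then $F$ and $FF^\top-\E FF^\top$ are test vectors.
\end{fact}
\begin{proof}
For (i), apply the triangle inequality in $L^2$ to $\sum_i(AH)_i^2$. For (ii), condition on one factor and use (i). For (iii), use Fact~\ref{fac:poincare} and $|\nabla(F^\top AF)|=O(|AF|)$ for symmetric $A$.
\end{proof}

A function of $q$ blocks is \emph{degenerate} if it has mean zero in each argument when the others are fixed.

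\begin{fact}\label{fac:U}
$U$-statistics of degenerate functions of different orders are orthogonal. If $h,h'$ are degenerate of order $q$ and $h$ is symmetric, then
\[
\E[U_q(h)U_q(h')]=q!\prod_{i<q}(1-i/r)\cdot\E[hh'].
\]
In particular $\|U_q(h')\|_2\le\sqrt{q!}\,\|h'\|_2$. For $q\le4$ and a degenerate $h$, possibly vector valued, $\|\,|U_q(h)|\,\|_4=O(\|\,|h|\,\|_4)$.
\end{fact}
\begin{proof}
Expand the products. A term vanishes unless every index in it occurs at least twice. In the fourth moment there are $O(r^{2q})$ such terms, and H\"older's inequality bounds each of them.
\end{proof}

\begin{fact}\label{fac:KR}
For vectors in Hilbert spaces, $\|[b_j\otimes c_j]_j\|\le\|[b_j]_j\|\max_j|c_j|$.
\end{fact}
\begin{proof}
The Gram matrix on the left is the entrywise product of the two Gram matrices. By the Schur product theorem, it only increases when the first is replaced by $\|[b_j]_j\|^2I$.
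\end{proof}

\begin{fact}\label{fac:geom}
Let $V=[v_j]_j\in\R^{m\times t}$, $t\le m$, have singular values $\Theta(1)$. Let $\bV=[v_jv_j^\top]_j$, and let $P$ be the orthogonal projector of $\bS$ onto its range. Then:
\begin{enumerate}
\item[(i)] The singular values of $\bV$ are $\Theta(1)$.
\item[(ii)] $\|(I-P)(bv_j^\top+v_jb^\top)\|_F=\Omega(\min_{c\in\R}|b-cv_j|)$.
\item[(iii)] A unit vector $u$ with $\|(I-P)(uu^\top)\|_F\le\alpha$ is within $O(\alpha)$ of some $\pm v_j/|v_j|$.
\item[(iv)] $\|\Sym\sum_jb_j\otimes v_j^{\otimes3}\|_F=\Omega(\|[b_j]_j\|_F)$, where $\Sym$ denotes symmetrization.
\end{enumerate}
\end{fact}
\begin{proof}
A change of basis with singular values $\Theta(1)$ makes $v_j$ the $j$-th coordinate vector. It changes all norms and distances by constant factors. The range of $\bV$ becomes the diagonal matrices supported on the first $t$ coordinates, so (i) and (ii) are immediate. For (iii), the off-diagonal part of $uu^\top$ has squared norm $|u|^4-\sum_iu_i^4\ge|u|^2(|u|^2-\max_iu_i^2)$. Hence $u$ is within $O(\alpha)$ of a coordinate axis. For small $\alpha$ this is one of the first $t$ axes, because $u_i^2=O(\alpha)$ for $i>t$. For (iv), the entry $(i,j,j,j)$ equals $(b_j)_i/4$ if $i\ne j$, and $(b_j)_j$ if $i=j$.
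\end{proof}

\section{Pair Moments of the Hidden Layers}

This section proves Theorems~\ref{thm:hermite} and \ref{thm:pair}.

\subsection{One neuron}

In this subsection $\zeta$ is a centered scalar block function with
\begin{equation}\label{eq:mom}
\sigma=\|\zeta\|_2=\Theta(1),\qquad\|\zeta\|_4=O(1).
\end{equation}
All constants are polynomial in these bounds. Let $z=U_1(\zeta)$. For a function $\psi$ with $\E|\psi(g)|^2<\infty$, define
\[
\cU\psi=\sum_{q=0}^r\frac{\E[\psi(g)\mathrm{He}_q(g)]}{q!}\,\sigma^{-q}\,U_q(\zeta^{\otimes q}).
\]
By Fact~\ref{fac:U} and Parseval's identity, $\|\cU\psi\|_2\le\|\psi(g)\|_2$.

\begin{lemma}\label{lem:one}
$\|\phi(z)-\sigma\,\cU\phi\|_2=O(r^{-1/6})$ and $\|\phi'(z)-\cU\phi'\|_2=O(r^{-1/16})$.
\end{lemma}
\begin{proof}
By scaling, let $\sigma=1$. We begin with $\psi_\omega(u)=e^{\mathrm i\omega u}$. Its Hermite coefficients are $(\mathrm i\omega)^qe^{-\omega^2/2}$, so
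\[
\cU\psi_\omega=e^{-\omega^2/2}\prod_{i=1}^r\big(1+\mathrm i\omega\zeta(G_i)/\sqrt r\big).
\]
The function $\chi(u)=e^{\mathrm iu}(1-\mathrm iu)$ has derivative $ue^{\mathrm iu}$. Hence $|\chi(u)-1-u^2/2|\le|u|^3/3$, and by independence
\[
\E\big[\psi_\omega(z)\,\overline{\cU\psi_\omega}\big]=\Big(e^{-\omega^2/(2r)}\,\E\chi(\omega\zeta/\sqrt r)\Big)^r=\big(1+O(|\omega|^3r^{-3/2})\big)^r .
\]
For $|\omega|^3\le\sqrt r$ this is $1+O(|\omega|^3r^{-1/2})$. Both $\psi_\omega(z)$ and $\cU\psi_\omega$ have norm at most $1$. Therefore, for all $\omega$,
\begin{equation}\label{eq:fourier}
\|\psi_\omega(z)-\cU\psi_\omega\|_2=O(|\omega|^{3/2}r^{-1/4}).
\end{equation}
The operator $\cU$ is exact on affine functions. For $N\ge1$ we use the representations
\begin{align*}
\phi(u)&=\frac u2+\frac1\pi\int_0^N\frac{1-\cos\omega u}{\omega^2}\,d\omega+O(1/N),\\
\phi'(u)&=\frac12+\frac1\pi\int_0^N\frac{\sin\omega u}{\omega}\,d\omega+O\big(\min\{1,1/(N|u|)\}\big).
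\end{align*}
The Berry--Esseen theorem gives $\Pr[|z|\le\alpha]=O(\alpha+r^{-1/2})$. So the last remainder has $L^2$ norm $O(N^{-1/2}+r^{-1/4})$, both at $u=z$ and at $u=g$. Integrating \eqref{eq:fourier} bounds the two errors in the lemma by
\[
O(N^{1/2}r^{-1/4}+N^{-1})\qquad\text{and}\qquad O(N^{3/2}r^{-1/4}+N^{-1/2}).
\]
Take $N=r^{1/6}$ in the first and $N=r^{1/8}$ in the second.
\end{proof}

\begin{lemma}[The error is small and has a small Lipschitz constant]\label{lem:err}
Let $h$ be a degenerate scalar function of order $1\le q\le4$, and put
\[
\err(\zeta)=\E[\phi(U_1(\zeta))\,U_q(h)]-a_q\|\zeta\|_2^{1-q}\,\E[\zeta^{\otimes q}h].
\]
\begin{enumerate}
\item[(a)] $|\err(\zeta)|=O(r^{-1/6})\|h\|_2$.
\item[(b)] If \eqref{eq:mom} holds on the segment from $\zeta$ to $\zeta'$, then $|\err(\zeta')-\err(\zeta)|=O(r^{-1/16})\|\zeta'-\zeta\|_2\|h\|_4$.
\end{enumerate}
\end{lemma}
\begin{proof}
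Part (a) follows from Lemma~\ref{lem:one} and Fact~\ref{fac:U}. In the same way, for a degenerate $h'$ of order $0\le m\le5$,
\begin{equation}\label{eq:step}
\E[\phi'(z)U_m(h')]=a_{m+1}\sigma^{-m}\E[\zeta^{\otimes m}h']+O(r^{-1/16})\|h'\|_2 .
\end{equation}
For (b), we may symmetrize $h$. Let $b=\zeta'-\zeta$. The change in the first term of $\err$ is the integral of $\E[\phi'(z)U_1(b)U_q(h)]$ along the segment. At a point $\zeta$ of the segment, Claim~\ref{cla:product} below and \eqref{eq:step} show that the integrand equals
\[
a_{q+2}\,\sigma^{-q-1}\,\E[\zeta b]\,\E[\zeta^{\otimes q}h]+q\,a_q\,\sigma^{1-q}\,\E[(b\otimes\zeta^{\otimes(q-1)})h]+O(r^{-1/16})\|b\|_2\|h\|_4 .
\]
Since $a_{q+2}=(1-q)a_q$, the two main terms form the derivative of $a_q\|\zeta\|_2^{1-q}\E[\zeta^{\otimes q}h]$ in the direction $b$. Integrating proves (b).
\end{proof}

\begin{claim}\label{cla:product}
Let $h$ be symmetric and degenerate of order $1\le q\le4$. For a block function $b$, let $h_b=\E_G[b(G)h(G,\cdot)]$. Then
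\[
\big\|U_1(b)U_q(h)-U_{q+1}(b\otimes h)-q\,U_{q-1}(h_b)\big\|_1=O(r^{-1/6})\|b\|_2\|h\|_4 .
\]
\end{claim}
\begin{proof}
Let $\|b\|_2=1$. Let $U^{(i)}_{q-1}$ be $U_{q-1}$ with the terms containing block $i$ omitted. The expression inside the norm equals
\[
R(b)=\frac qr\sum_{i=1}^rb(G_i)\,U_{q-1}^{(i)}(h(G_i,\cdot))-q\,U_{q-1}(h_b),
\]
which is linear in $b$. Split $b=b_1+b_2$, where $b_1=b\,\mathbf 1_{|b|\le r^{1/3}}$. The function $h'=b_1(G_1)h(G_1,\dots,G_q)-h_{b_1}(G_2,\dots,G_q)$ is degenerate, and
\[
R(b_1)=q\,r^{-1/2}\,U_q(h')-q(q-1)\,r^{-1}\,U_{q-1}(h_{b_1}).
\]
So $\|R(b_1)\|_2=O(r^{1/3-1/2})\|h\|_2$. For $b_2$, conditioning on $G_i$ gives
\[
\|R(b_2)\|_1=O\big(\E[\,|b_2(G)|\,\|h(G,\cdot)\|_2]\big)=O(\|b_2\|_{4/3}\|h\|_4).
\]
Finally $\E|b_2|^{4/3}\le r^{-2/9}\E b^2$, so $\|b_2\|_{4/3}\le r^{-1/6}$.
\end{proof}

\subsection{One layer}

\begin{proof}[Proof of Theorem~\ref{thm:hermite}]
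Each $\zeta_j$ satisfies \eqref{eq:mom} by Fact~\ref{fac:poincare}. Let $\cU_j$ be its operator, and put $R_j=\phi(z_j)-\sigma_j\cU_j\phi$. We must bound the variance of $F=\sum_jc_jR_j$ for a unit vector $c$.

Let $\E_i$ denote averaging over block $i$. The polynomial $\sigma_j\cU_j\phi$ is multilinear in $\zeta_j(G_1),\dots,\zeta_j(G_r)$. Its derivative in $\zeta_j(G_i)$ is $r^{-1/2}\E_i\,\cU_j\phi'$. Hence, almost everywhere,
\[
\nabla_{G_i}F=r^{-1/2}\sum_jc_j\big(\phi'(z_j)-\E_i\,\cU_j\phi'\big)\nabla\zeta_j(G_i).
\]
The matrix $[\nabla\zeta_j]_j$ has spectral norm at most $\Lambda$. Summing over $i$ and using the symmetry between blocks, we get
\[
\E|\nabla F|^2\le\Lambda^2\sum_jc_j^2\,\|\phi'(z_j)-\E_1\,\cU_j\phi'\|_2^2 .
\]
Let $z_j^-=z_j-\zeta_j(G_1)/\sqrt r$, which is independent of $G_1$. Since $\E_1$ is an orthogonal projection,
\[
\|\phi'(z_j)-\E_1\,\cU_j\phi'\|_2\le\|\phi'(z_j)-\phi'(z_j^-)\|_2+\|\phi'(z_j)-\cU_j\phi'\|_2 .
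\]
The square of the first term is at most $\Pr[\,|z_j^-|\le|\zeta_j(G_1)|/\sqrt r\,]=O(r^{-1/2})$, by Berry--Esseen. The second term is $O(r^{-1/16})$ by Lemma~\ref{lem:one}. Fact~\ref{fac:poincare} finishes the proof.
\end{proof}

\subsection{The whole network}

\begin{lemma}\label{lem:net}
Let $\theta$ and $\wh\theta$ be regular, and let $\ell\le L$.
\begin{enumerate}
\item[(a)] $\xi_\ell,x_\ell,z_\ell,\Phi_\ell$ are test vectors whose covariances have eigenvalues $\Theta(1)$. Also $\wh Q_\ell$ is a test vector.
\item[(b)] $\ip{\Phi_\ell}{U_1(H)}=\frac12\ip{\zeta_\ell}H+O(\eta\|H\|)$ for every centered block function $H$.
\item[(c)] $\ip{\wh Q_\ell}{\Phi_\ell}=[v_jv_j^\top]_j\,D_\ell+O(\eta)$, where $[v_j]_j=\ip{\wh x_\ell}{z_\ell}$.
\item[(d)] $\|\Phi_\ell-\wh\Phi_\ell\|=O(\|z_\ell-\wh z_\ell\|^{1/2}+\eta)$. For $\ell<L$, the left side equals $\|x_{\ell+1}-\wh x_{\ell+1}\|$.
\item[(e)] The $L^4$ norm of $|x_\ell-\wh x_\ell|$ is $O(\sum_{m<\ell}\|W_m-\wh W_m\|_F)$. Those of $|z_\ell-\wh z_\ell|$ and $|\Phi_\ell-\wh\Phi_\ell|$ are $O(\sum_{m\le\ell}\|W_m-\wh W_m\|_F)$.
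\end{enumerate}
\end{lemma}
\begin{proof}
(a), (b). The activation and the map $(u_i)_i\mapsto r^{-1/2}\sum_iu_i$ are $1$-Lipschitz. So $\xi_\ell,\zeta_\ell,x_\ell,z_\ell,\Phi_\ell$ are $O(1)$-Lipschitz functions of the Gaussian input, and Fact~\ref{fac:test} gives the upper bounds. For the lower bounds we use induction, starting from $\ip{x_1}{x_1}=I$. Suppose $\ip{x_\ell}{x_\ell}\succeq\Omega(1)I$. The same then holds for $\xi_\ell$ and $z_\ell$, so Theorem~\ref{thm:hermite} applies to $\zeta_\ell$ with error $O(\eta)$. The first term of the expansion is $z_\ell/2$, and the other terms are orthogonal to every $U_1(H)$. This proves (b). It also gives $\|c^\top\Phi_\ell\|_2\ge\frac12\|c^\top z_\ell\|_2-O(\eta|c|)=\Omega(|c|)$. The covariance of $x_{\ell+1}$ is block diagonal with blocks $\ip{\Phi_\ell}{\Phi_\ell}$, which closes the induction.

(c). We have the identity
\begin{equation}\label{eq:Q}
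\wh Q_\ell=U_2(\wh\xi_\ell\otimes\wh\xi_\ell)+r_\ell^{-1/2}\,U_1(\wh\xi_\ell\wh\xi_\ell^\top-\wh S_\ell).
\end{equation}
The last term has spectral norm $O(r_\ell^{-1/2})$ by Fact~\ref{fac:test}. The first term correlates only with the term $q=2$ of the expansion. Now apply Fact~\ref{fac:U}, noting that $\ip{\wh\xi_\ell}{\zeta_\ell}=\ip{\wh x_\ell}{z_\ell}$.

(d). Fix a unit vector $c$ and let $\alpha=\|z_\ell-\wh z_\ell\|=O(1)$. Drop the index $\ell$. Up to $O(\eta)$ in $L^2$,
\[
c^\top(\Phi-\wh\Phi)=\sum_{q=1}^r\frac{a_q}{q!}U_q(h_q),\qquad h_q=\sum_jc_j\big(\sigma_j^{1-q}\zeta_j^{\otimes q}-\wh\sigma_j^{1-q}\wh\zeta_j^{\otimes q}\big).
\]
The variance of this sum is at most $\sum_{q\ge1}a_q^2\|h_q\|_2^2/q!$. Let $G$ be a standard Gaussian vector, and choose $A,\wh A$ so that $(A^\top G,\wh A^\top G)$ has the covariance of $(\zeta,\wh\zeta)$. By the ordinary Hermite expansion, the last series is the variance of $F=c^\top(\phi(A^\top G)-\phi(\wh A^\top G))$. We have $\|A-\wh A\|=\alpha$. The $j$-th coordinates of $A^\top G$ and $\wh A^\top G$ therefore differ in sign with probability $O(\alpha)$. Hence $\E|\nabla F|^2\le2\alpha^2+O(\|A\|^2\alpha)=O(\alpha)$, and Fact~\ref{fac:poincare} applies.

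(e). Use induction on $\ell$ and $z_\ell-\wh z_\ell=(W_\ell-\wh W_\ell)^\top x_\ell+\wh W_\ell^\top(x_\ell-\wh x_\ell)$. Fact~\ref{fac:test}(i) bounds the first term. The activation, the centering and the pooling (Fact~\ref{fac:U}) each cost a constant factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
The diagonal entries of $D_L$ are $\Theta(1)$. Sum the definition of $B_\ell$ over $s_L$, then over $s_{L-1}$, and so on. Properties~\ref{pro:cond} and \ref{pro:read} show that its eigenvalues are $\Theta(1)$.

Different positions are independent, so for $\ell<m\le L$,
\begin{equation}\label{eq:pos}
\ip{\zeta_m}{(H^{(m-1)})^{[s]}}=W_m^{[s]\top}\ip{\Phi_{m-1}}{H^{(m-1)}}.
\end{equation}
Moreover $\|H^{(m)}\|=\|H\|$. Alternating \eqref{eq:pos} with Lemma~\ref{lem:net}(b) gives
\begin{equation}\label{eq:path}
\ip{\zeta_L}{H^\pi}=J_\pi\ip{\Phi_\ell}H+O(\eta\|H\|).
\end{equation}
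Now apply Lemma~\ref{lem:err}(a), with $q=2$, to each neuron of the last layer. Since $t\,r_L^{-1/6}\le\eta/t$,
\[
\E[f_\theta\,U_2(H^\pi\otimes H'^\pi)]=\ip{H^\pi}{\zeta_L}\,D_L\,\ip{\zeta_L}{H'^\pi}+O(\eta\|H\|\|H'\|).
\]
Substitute \eqref{eq:path} and sum over the at most $p^L$ paths.
\end{proof}

\section{Locally Linear Convergence}\label{app:local}

This section proves Theorem~\ref{thm:local}. We take $\gamma$ to be a small constant, fixed at the end, and $\eta\le\gamma$. Hidden constants do not depend on $\gamma$.

\subsection{Setup}

Let $E_0=E_L=I$ and $W_\ell^\circ=(I\otimes E_{\ell-1})W_\ell^*E_\ell^{-1}$. The positive diagonal matrices $E_1,\dots,E_{L-1}$ are chosen in turn so that $W^\circ_\ell-\wh W_\ell\in\cT_\ell$. By induction $E_\ell=I+O(\gamma^2)$. So $\theta^\circ\in\cK$, and $f_{\theta^\circ}=f_{\theta^*}$ by homogeneity.

Every $\theta\in\cK$ is regular. Put $\delta=\gamma^{2^{-L}}$. By Lemma~\ref{lem:net}(d) and induction, on $\cK$ we have
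\begin{equation}\label{eq:close}
\|x_\ell-\wh x_\ell\|+\|z_\ell-\wh z_\ell\|+\|\Phi_\ell-\wh\Phi_\ell\|=O(\delta).
\end{equation}
In particular, Lemma~\ref{lem:err}(b) applies between the values of $\zeta_{\ell,j}$ at any two points of $\cK$.

Fix $\theta\in\cK$. For any quantity $Y$ that depends on the weights, write $\partial Y=Y(\theta^\circ)-Y(\theta)$. Let $\Delta_\ell=\partial W_\ell$, $e_\ell=\|\Delta_\ell\|_F$, $e_{<\ell}=\sum_{m<\ell}e_m$ and $e=\sum_me_m$. Lemma~\ref{lem:net}(e) gives
\[
\|\partial x_\ell\|_F=O(e_{<\ell}),\qquad\|\partial z_\ell\|_F+\|\partial\Phi_\ell\|_F=O(e).
\]
When $\ell$ is fixed we write $V=[v_j]_j=\ip{\wh x_\ell}{z_\ell}$ and $\sigma_j=\sigma_{\ell,j}$. On $\cK$ we have $V=\wh V+O(\delta)$ and $\sigma_j=\wh\sigma_j+O(\delta)$. Also $|\partial v_j|+|\partial\sigma_j|=O(\|\partial z_{\ell,j}\|_2)$, and
\begin{equation}\label{eq:dV}
\partial V=\ip{\wh x_\ell}{x^\circ_\ell}\Delta_\ell+\ip{\wh x_\ell}{\partial x_\ell}W_\ell=\wh S_\ell\Delta_\ell+O_F(\delta e+e_{<\ell}).
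\end{equation}
For a matrix $Y=[y_j]_j$, and with $\wh w_j$ the columns of $\wh W_L$, define
\begin{align}
\cB_\ell(Y)&=\Big[\frac{a_2}{\wh\sigma_j}(I-\wh P_\ell)(y_j\wh v_j^\top+\wh v_jy_j^\top)\Big]_j,
&\cA_\ell(\Delta)&=\cB_\ell(\wh S_\ell\Delta)\,\wh B_\ell\,\ip{\wh\Phi_\ell}{\wh\Phi_\ell}\quad(\ell<L),\label{eq:Alow}\\
\cB_L(Y)&=\Sym\sum_j\frac{a_4}{\wh\sigma_j^{3}}\Big(4y_j-\frac{3\,\wh w_j^\top y_j}{\wh\sigma_j^2}\,\wh v_j\Big)\otimes\wh v_j^{\otimes3},
&\cA_L(\Delta)&=\cB_L(\wh S_L\Delta).\label{eq:Atop}
\end{align}

\subsection{The linearized system is nearly triangular}

\begin{lemma}\label{lem:tri}
For every $\ell\le L$,
\[
M_\ell[y-f_\theta]=\cA_\ell(\Delta_\ell)+O_F(\delta e+e_{<\ell}).
\]
Moreover $\|\cA_\ell(\Delta)\|_F=\Omega(\|\Delta\|_F)$ for all $\Delta\in\cT_\ell$.
\end{lemma}
\begin{proof}
The left side is $\partial M_\ell[f]$. Each $\cB_\ell$ is bounded by $O(1)$ in Frobenius norm; for $\ell=L$ this uses Fact~\ref{fac:KR}. The first statement therefore follows from \eqref{eq:dV} and Claims~\ref{cla:low} and \ref{cla:top} below.

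Let $\ell<L$ and $\Delta\in\cT_\ell$. Column $j$ of $\Delta$ is orthogonal to column $j$ of $\wh W_\ell$. Since $\wh S_\ell$ is well conditioned, column $j$ of $\wh S_\ell\Delta$ makes an angle $\Omega(1)$ with the line through $\wh v_j$. Apply Fact~\ref{fac:geom}(ii) to each column. The two matrices that multiply $\cB_\ell$ in \eqref{eq:Alow} have eigenvalues $\Theta(1)$.

For $\ell=L$, let $b_j$ be the vector in parentheses in \eqref{eq:Atop}. Since $\wh w_j^\top\wh v_j=\wh\sigma_j^2$, we have $\wh w_j^\top b_j=\wh w_j^\top y_j$. Hence $|y_j|=O(|b_j|)$, and Fact~\ref{fac:geom}(iv) applies.
\end{proof}

\begin{claim}\label{cla:low}
For $\ell<L$, we have $\partial M_\ell[f]=\cB_\ell(\partial V)\,\wh B_\ell\,\ip{\wh\Phi_\ell}{\wh\Phi_\ell}+O_F(\delta e)$.
\end{claim}
\begin{proof}
Let $H=(I-\wh P_\ell)\wh Q_\ell$ and $H'=\wh\Phi_\ell$. These are test vectors, and by Fact~\ref{fac:U} they remain so along every path.

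(I) \emph{The vector $H$ is nearly uncorrelated with the network.} Fact~\ref{fac:KR} gives $[v_jv_j^\top]_j=[\wh v_j\wh v_j^\top]_j+O(\delta)$, and $I-\wh P_\ell$ annihilates the main term. By Lemma~\ref{lem:net}(b),(c) and \eqref{eq:pos}, everywhere on $\cK$,
\begin{equation}\label{eq:blind}
\ip{\Phi_m}{H^{(m)}}=O(\delta)\quad(\ell\le m<L),\qquad\ip{\zeta_L}{H^\pi}=O(\delta).
\end{equation}

(II) \emph{Layer $\ell$.} Apply Lemma~\ref{lem:err}(b) to $h(G_1,G_2)=\wh\xi_\ell(G_1)^\top A\,\wh\xi_\ell(G_2)$ for $A\in\bS$. Fact~\ref{fac:test}(ii) gives $\|h\|_4=O(\|A\|_F)$. Together with \eqref{eq:Q}, this shows that column $j$ of $\partial\ip{\wh Q_\ell}{\Phi_\ell}$ equals $a_2\,\partial[\sigma_j^{-1}v_jv_j^\top]$, up to an error of Frobenius norm $O(\eta\|\partial z_{\ell,j}\|_2)$. Moreover,
\[
\partial[\sigma_j^{-1}v_jv_j^\top]=\partial[\sigma_j^{-1}]\,\wh v_j\wh v_j^\top+\wh\sigma_j^{-1}\big(\partial v_j\,\wh v_j^\top+\wh v_j\,\partial v_j^\top\big)+O_F(\delta\|\partial z_{\ell,j}\|_2).
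\]
The projector $I-\wh P_\ell$ removes the first term. Summing the squared errors over $j$ gives
\[
\partial\ip H{\Phi_\ell}=\cB_\ell(\partial V)+O_F(\delta e).
\]

(III) \emph{Intermediate layers.} For $\ell<m\le L$, equations \eqref{eq:pos} and \eqref{eq:blind} give
\begin{align*}
\partial\ip{\zeta_m}{(H^{(m-1)})^{[s]}}&=\Delta_m^{[s]\top}\ip{\Phi^\circ_{m-1}}{H^{(m-1)}}+W_m^{[s]\top}\partial\ip{\Phi_{m-1}}{H^{(m-1)}}\\
&=\wh W_m^{[s]\top}\partial\ip{\Phi_{m-1}}{H^{(m-1)}}+O_F(\delta e).
\end{align*}
For $m<L$, apply Lemma~\ref{lem:err}(b) with $q=1$ to each row. Row $j$ has error $O(\eta\|\partial z_{m,j}\|_2)$, so
\[
\partial\ip{\Phi_m}{H^{(m)}}=\tfrac12\,\partial\ip{\zeta_m}{(H^{(m-1)})^{[s_m]}}+O_F(\eta e).
\]
Chaining these identities yields $\partial\ip{H^\pi}{\zeta_L}=\cB_\ell(\partial V)\wh J_\pi^\top+O_F(\delta e)$.

(IV) \emph{The last layer.} The product $H^\pi\otimes H'^\pi$ is a test vector. Apply Lemma~\ref{lem:err}(b) with $q=2$ to each neuron. The total error is $O(r_L^{-1/16})\sum_j\|\partial z_{L,j}\|_2=O(\sqrt t\,r_L^{-1/16}e)=O(\eta e)$. Therefore
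\[
\partial M_\ell[f]=\sum_\pi\partial\big[\ip{H^\pi}{\zeta_L}\cdot D_L\ip{\zeta_L}{H'^\pi}\big]+O_F(\eta e).
\]
The second factor changes by $O_F(e)$. The first factor is $O(\delta)$ by \eqref{eq:blind}, so this change contributes $O_F(\delta e)$. By \eqref{eq:path} and \eqref{eq:close}, the second factor itself equals $\wh D_L\wh J_\pi\ip{\wh\Phi_\ell}{\wh\Phi_\ell}+O(\delta)$. Substitute (III) for the change of the first factor and sum over $\pi$.
\end{proof}

\begin{claim}\label{cla:top}
$\partial M_L[f]=\cB_L(\partial V)+O_F(\delta e)$.
\end{claim}
\begin{proof}
As in (IV), Lemma~\ref{lem:err}(b) with $q=4$ gives $\partial M_L[f]=a_4\,\partial[\sum_j\sigma_j^{-3}v_j^{\otimes4}]+O_F(\eta e)$. Telescope this difference over the five factors. Up to the order of the modes, each resulting sum has the form $\sum_jb_j\otimes u_j\otimes u_j'\otimes u_j''$. Here $\|[b_j]_j\|_F=O(e)$, and each of $[u_j]_j,[u'_j]_j,[u''_j]_j$ is $V(\theta)$ or $V(\theta^\circ)$. For any vectors $m_j$,
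\[
\Big\|\sum_jb_j\otimes m_j\Big\|_F\le\|[b_j]_j\|_F\,\|[m_j]_j\| .
\]
By Fact~\ref{fac:KR}, replacing all undifferenced factors by their hatted versions therefore costs $O_F(\delta e)$. Finally, $\partial\sigma_j=\E[(z^\circ_{L,j}+z_{L,j})\,\partial z_{L,j}]/(\sigma_j^\circ+\sigma_j)$ and $\E[\wh z_{L,j}\,\partial z_{L,j}]=\wh w_j^\top\partial v_j$. Hence
\[
\partial[\sigma_j^{-3}]=-3\,\wh\sigma_j^{-5}\,\wh w_j^\top\partial v_j+O(\delta\|\partial z_{L,j}\|_2).
\]
Collecting the terms gives \eqref{eq:Atop}.
\end{proof}

\subsection{Contraction}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Lemma~\ref{lem:tri}, $\cA_\ell^\dagger$ is bounded by $O(1)$ and $\cA_\ell^\dagger\cA_\ell(\Delta_\ell)=\Delta_\ell$. The set $\cK_\ell$ is convex and contains $W_\ell^\circ$, so projecting does not increase the error. Thus, for a constant $C\ge1$,
\[
\|W_\ell^+-W_\ell^\circ\|_F\le C(e_{<\ell}+\delta e+\nu),\qquad
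e_\ell\le C\big(e_{<\ell}+\delta e+\|M_\ell[y-f_\theta]\|_F\big).
\]
Let $\lambda=1/(8C)$. Then $C\sum_\ell\lambda^\ell e_{<\ell}\le2C\lambda\dist(\theta)=\frac14\dist(\theta)$. Also $C\delta e\sum_\ell\lambda^\ell\le C\delta\lambda^{-L}\dist(\theta)$. Fix $\gamma$ so small that this too is at most $\frac14\dist(\theta)$.

Summing the first inequality with weights $\lambda^\ell$ proves (b). Summing the second gives $\dist(\theta)=O(\sum_\ell\|M_\ell[y-f_\theta]\|_F)$. Each $M_\ell[F]$ is the correlation of $F$ with a test vector, by Facts~\ref{fac:test} and \ref{fac:U}. Hence $\|M_\ell[y-f_\theta]\|_F=O(\|f_{\theta^*}-f_\theta\|_2)$, which proves (a).
\end{proof}

\section{Initialization by Tensor Method}\label{app:init}

This section describes \textsc{Initialize} and proves Theorem~\ref{thm:init}.

\subsection{Rank-one matrices in a perturbed subspace}

\begin{lemma}\label{lem:decomp}
Let $V\in\R^{m\times t}$ and $P$ be as in Fact~\ref{fac:geom}, with $|v_j|=1$. Suppose we are given $\beta$ and an operator $P'$ with $\|P'-P\|\le\beta$, where $\beta$ is at most a small constant. Then in time $(2m)^{O(1)}\poly(\log(1/(\beta\rho)))$ one can compute $Y=[y_j]_j$ such that, with probability at least $1-\rho$ and after a permutation,
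\[
\min_\pm|y_j\pm v_j|=O(\beta)\ \text{ for all }j,\qquad[y_jy_j^\top]_j=[v_jv_j^\top]_j+O(\beta).
\]
\end{lemma}
\begin{proof}
Let $\alpha$ be a small constant, and assume $\beta\le\alpha$. Let $\{Z_i\}$ be an orthonormal basis of $\bS$.

(I) \emph{Imposing a spectral constraint.} For a unit vector $b$, the sum $\sum_i|(PZ_i)b|^2$ is the squared Frobenius norm of the map $A\mapsto(PA)b$. Since $P=\bV\bV^\dagger$, it is $O(\sum_j(v_j^\top b)^2)$. So $\|\sum_i(PZ_i)^2\|\le C_1/2$ for a constant $C_1$. By convex programming, find an operator $\wt P$ on $\bS$ with
\[
\|\wt P-P'\|\le2\alpha,\qquad\Big\|\sum_i(\wt PZ_i)^2\Big\|\le C_1 .
\]
The operator $P$ satisfies both constraints with slack.

(II) \emph{Sampling candidates.} Draw a standard Gaussian $Z\in\bS$, and take a top unit eigenvector $u$ of the matrix $\wt PZ$. For symmetric $m\times m$ matrices $A_i$ and independent standard Gaussians $g_i$, we have $\E\|\sum_ig_iA_i\|\le(2\|\sum_iA_i^2\|\log2m)^{1/2}$ \cite[Theorem 4.1.1]{Tro15}. Hence $\E\|\wt PZ\|\le\mu:=(2C_1\log2m)^{1/2}$.

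Fix $j$ and write $Z=g\,v_jv_j^\top+Z'$, with $Z'$ orthogonal to $v_jv_j^\top$ and independent of $g$. By Jensen's and Markov's inequalities, $\|\wt PZ'\|\le2\mu$ with probability at least $1/2$. Independently, $g\ge\mu/\alpha$ with probability at least $(2m)^{-O(1/\alpha^2)}$. When both events occur, $\wt PZ/g=v_jv_j^\top+O(\alpha)$, so $u$ is within $O(\alpha)$ of $\pm v_j$. After $(2m)^{O(1/\alpha^2)}\log(t/\rho)$ draws, this has happened for every $j$ with probability at least $1-\rho$.

(III) \emph{Selecting.} Keep the candidates with $\|(I-P')(uu^\top)\|_F\le C_2\alpha$, where $C_2$ is large enough that the good candidates of (II) pass. By Fact~\ref{fac:geom}(iii), each survivor is within $O(\alpha)$ of some $\pm v_j$. The lines through the $v_j$ are separated by angles $\Omega(1)$. For small $\alpha$, greedy clustering therefore leaves exactly one candidate for each $j$.

(IV) \emph{Polishing.} Let $u$ be at distance $\varrho=O(\alpha)$ from $v=\pm v_j$. Let $b\perp u$ minimize $\|(I-P')(uu^\top+ub^\top+bu^\top)\|_F$, and replace $u$ by $(u+b)/|u+b|$. The point $b^*=v/(u^\top v)-u$ has objective value $O(\beta+\varrho^2)$. By Fact~\ref{fac:geom}(ii), the linear part of the objective is bounded below on $u^\perp$ by $\Omega(1)-O(\alpha)$. So $|b-b^*|$ and the new distance are $O(\beta+\varrho^2)$. After $O(\log(1/\beta))$ steps we have vectors $u_j$ within $O(\beta)$ of $\pm v_j$.

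(V) \emph{Bounding the norm.} By convex programming, find $Y$ with $\|Y\|=O(1)$ and $|y_j-u_j|=O(\beta)$ for all $j$. With suitable constants, $[\pm v_j]_j$ is feasible with slack. The last assertion follows from Fact~\ref{fac:KR} and $yy^\top-vv^\top=y(y-v)^\top+(y-v)v^\top$.
\end{proof}

\subsection{Estimating expectations}\label{app:est}

The algorithm uses two kinds of expectations.

Expectations that involve $y$ are estimated entrywise by the median of means, with fresh samples for each layer and each iteration. There are $O(k^4)$ entries at a time. Each has the form $\E[Fh]$, where $F$ is $y$ or $y-f_\theta$, and $\|h\|_4=O(1)$ by Facts~\ref{fac:test} and \ref{fac:U}. Let $F_0$ be $F$ without the label noise. Then $Fh$ has variance $O(\|F_0\|_4^2+\tau^2)$. With $n=\Omega(\log(2k/\rho))$ samples and probability $1-\rho$, the Frobenius error is
\begin{equation}\label{eq:est}
O\Big(k^2\,(\|F_0\|_4+\tau)\sqrt{\log(2k/\rho)/n}\Big).
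\end{equation}
This bound does not depend on the window sizes.

The remaining expectations are means and covariances in networks with known weights. We compute them layer by layer on simulated Gaussian images, which need no labels. The features are $\poly(d)$-Lipschitz in the centering constants, and the test functions are polynomials of bounded degree in the features. All matrices that we invert have nonzero singular values $\Theta(1)$. Accuracy $\epsilon/\poly(d,1+\tau)$ in these expectations, and in the convex programs and eigenvectors, therefore changes every quantity by less than the errors we allow. This accuracy is reached in polynomial time, and we treat these quantities as exact.

\subsection{Recovering the layers}

We use a standard perturbation bound. Let $M\succeq0$ have rank $t$ and nonzero eigenvalues $\Theta(1)$. Let $M'=M+O(\beta)$ be symmetric, with $\beta$ small. Then the best rank-$t$ approximation of $M'$ has a range projector and a pseudoinverse within $O(\beta)$ of those of $M$.

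\begin{proof}[Proof of Theorem~\ref{thm:init}]
Unhatted quantities refer to $\theta^*$. Since $\|f_{\theta^*}\|_4=O(t)$, bound \eqref{eq:est} shows that the stated number of samples gives all moments below with Frobenius error $\eta/t$.

Let $\delta_\ell=\eta^{2^{1-\ell}}$. We show by induction that, after relabeling,
\[
\|\wh x_\ell-x_\ell\|=O(\delta_\ell)\qquad\text{and}\qquad\|\wh W_\ell-W_\ell\|=O(\delta_\ell).
\]
The first bound is trivial for $\ell=1$. The two bounds at level $\ell$ imply the first at level $\ell+1$, by Lemma~\ref{lem:net}(d). They also keep the estimated layers regular. So assume the first bound at level $\ell$. Then
\[
V=[v_j]_j=\ip{\wh x_\ell}{z_\ell}=\wh S_\ell W_\ell+O(\delta_\ell)
\]
has singular values $\Theta(1)$. Put $\bV=[v_jv_j^\top]_j$.

\emph{Case $\ell<L$.} By Theorem~\ref{thm:pair} and Lemma~\ref{lem:net}(b),(c), the estimated moments satisfy
\begin{align*}
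K_\ell[y](\wh Q_\ell,\wh Q_\ell)&=\bV D_\ell B_\ell D_\ell\bV^\top+O(\eta),\\
K_\ell[y](\wh x_\ell,\wh Q_\ell)&=\tfrac12VB_\ell D_\ell\bV^\top+O(\eta).
\end{align*}
Take the best rank-$t$ approximation of the first matrix. Its range projector is within $O(\eta)$ of that of $\bV$. Lemma~\ref{lem:decomp} returns vectors with
\[
[y_jy_j^\top]_j=\bV\diag(|v_j|^{-2})+O(\eta).
\]
Multiply the second matrix on the right by the pseudoinverse of the rank-$t$ approximation. The unknown $B_\ell$ cancels, and the product is
\[
\Gamma=\tfrac12VD_\ell^{-1}\bV^\dagger+O(\eta).
\]
Therefore
\[
\wh S_\ell^{-1}\,\Gamma\,[y_jy_j^\top]_j=W_\ell\diag\Big(\frac{\sigma_{\ell,j}}{2a_2|v_j|^2}\Big)+O(\delta_\ell).
\]
The diagonal entries are positive and $\Theta(1)$. Let $\wh W_\ell$ be the left side with its columns normalized. Then $\wh W_\ell=W_\ell+O(\delta_\ell)$.

\emph{Case $\ell=L$.} By Lemma~\ref{lem:err}(a) and $t\,r_L^{-1/6}\le\eta/t$, the estimated moments satisfy
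\[
m_1:=\E[y\,\wh x_L]=\tfrac12V\mathbf 1+O(\eta/t),\qquad
a_4^{-1}M_L[y]=\bV\diag(\sigma_{L,j}^{-3})\bV^\top+O_F(\eta/t).
\]
Here the tensor is viewed as an operator on $\bS$. Apply Lemma~\ref{lem:decomp} to its top $t$-dimensional eigenspace, with $\beta=O(\eta/t)$. We obtain $Y=[\pm v_j/|v_j|]_j+O(\eta/\sqrt t)$. Since $|m_1|=O(\sqrt t)$, the vector $b=2Y^\dagger m_1$ is within $O(\eta)$ of $(\pm|v_j|)_j$, with the same signs. Thus $Y\diag(b)=V+O(\eta)$. Set $\wh W_L=\wh S_L^{-1}Y\diag(b)$, which equals $W_L+O(\delta_L)$.
\end{proof}

\section{Global Convergence}\label{app:global}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\gamma$ and $\lambda$ as in Theorem~\ref{thm:local}. Then fix $r_0$ so large that $\eta\le\gamma$ and the error in Theorem~\ref{thm:init} is at most $\gamma^2$. With probability at least $1-\rho/2$ the initialization succeeds. In that case $\dist(\wh\theta)=O(\sqrt t)$.

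For $\theta\in\cK$, Lemma~\ref{lem:net}(e) gives
\[
\|f_{\theta^*}-f_\theta\|_4\le\sqrt t\,\big\|\,|z_L^\circ-z_L|\,\big\|_4=O(\sqrt t\,\dist(\theta)).
\]
Let $c_1>0$ be a small constant. By \eqref{eq:est}, a batch of $O(k^5(1+\tau^2/\epsilon^2)\log(2kT/\rho))$ samples gives
\[
\nu\le c_1(\dist(\theta)+\epsilon)
\]
with probability at least $1-\rho/(2T)$. For small $c_1$, Theorem~\ref{thm:local}(b) then yields
\[
\dist(\theta^+)\le\tfrac34\dist(\theta)+O(c_1\epsilon).
\]
After $T=O(\log(t/\epsilon))$ iterations, $\dist(\theta)=O(c_1\epsilon)$.

Normalization divides the kernels of one layer at a time by their norms and multiplies the corresponding rows of the next layer by the same numbers. On $\cK$ these numbers are $\Theta(1)$, so normalization is $O(1)$-Lipschitz in Frobenius norm. It maps $\theta^\circ$ to $\theta^*$. For small enough $c_1$, the output error is therefore at most $\epsilon$.

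Adding up the batches gives the sample bound. Each $U$-statistic has order at most four and can be evaluated in $\poly(d)$ time. With Lemma~\ref{lem:decomp} and Section~\ref{app:est}, the total running time is polynomial.
\end{proof}

\end{document}
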